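# A short proof of the conditional relative-energy estimates for an irreversible port-Hamiltonian tubular reactor

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the two stability theorems of Zhou (2026b) for a jacket-controlled tubular reactor near a nonuniform subsonic stationary profile. These are a relative-energy estimate for classical nonlinear solutions that remain uniformly close to the profile, and an exponential estimate for classical solutions of the linearized closed loop. The coercivity hypothesis, the functionals and the parameter ranges are unchanged. Both theorems follow from one pair of differential inequalities, each proved for the two systems at once. The physical mechanisms are not estimated separately, and their coupling to the flow is never computed. Under the same hypothesis, the pair also shows that the full nonlinear relative energy decays exponentially for as long as a classical solution stays uniformly close to the profile.

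## 1. Introduction

The stability of a tubular reactor depends on the competition between transport and reaction along its axis. It has been studied by linearization (Hastir et al., 2020), by weighted quadratic functionals (Yevgenieva et al., 2026), and through thermodynamic availability (Alonso and Ydstie, 2001; Zhou et al., 2021). The last approach is closely related to the relative-entropy method of Dafermos (1979) and DiPerna (1979).

The closest work is Zhou (2026b), which treats the variable-density model of Zhou (2026a) under a thermochemical coercivity assumption. Its Theorem 10 is a local nonlinear estimate. The proof splits an exact balance into a jacket term and five remainders, expands the mechanisms individually, and bounds three classes of error terms. Its Theorem 13 concerns the linearized system and is proved separately, with a second mechanical lemma and a second set of coupling estimates.

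The main difficulty is that the profile carries nonzero fluxes, so the balance contains many terms of indefinite sign. Their individual form turns out to be irrelevant. Up to a small error, their sum is a bounded quadratic form, and the assumption says that this form is negative definite when the flow is unperturbed. Nothing else about it is needed.

The first contribution is a proof built on this observation. It consists of a mechanical inequality (Lemma 1), a chain-rule identity (Proposition 2), and a thermochemical inequality (Lemma 3). Each covers the nonlinear and linearized dynamics together. The mechanical inequality contains a weight parameter $\mu$. The choice $\mu=0$ gives Zhou's Theorem 10, and $\mu>0$ gives Theorem 13.

The second contribution comes from taking $\mu>0$ in the nonlinear case. Under the coercivity assumption, the full relative energy then decays exponentially along classical solutions that stay uniformly close to the profile. Zhou (2026b) obtains nonlinear exponential decay only when the flow is unperturbed.

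The storage functions, the hypothesis and the final weighted sums are taken from Zhou (2026b). The two energy identities below are equivalent to those in Propositions 5 and 6 of that paper, and are derived here directly. Exponential weights are standard for hyperbolic systems (Coron et al., 2007), and weighted entropies appear, for example, in Bastin et al. (2026). The conserved product of the density and velocity deviations is the classical pseudomomentum (see Shepherd, 1990).

Section 2 states the model and Section 3 defines the relative energies. Section 4 derives their balances, and Section 5 proves the stability estimates.

## 2. Closed-Loop Irreversible Port-Hamiltonian Reactor

### 2.1. Balance laws and thermodynamic closure

The state on $z\in[0,L]$ is $Y=(\theta,\rho,v)$. Here $\theta=(T,\alpha)$ collects the temperature $T>0$ and the mass fraction $\alpha\in(0,1)$, while $\rho>0$ is the density, $v$ the velocity, and $m=\rho v$.

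The compressive energy $\Pi(\rho)$ gives the pressure $p=\rho\Pi'-\Pi$, with $p'=\rho\Pi''>0$. The specific thermochemical energy $u$ depends on $\zeta=(s,\alpha)$, where $s$ is the specific entropy. Its gradient is
$$
w:=\nabla u(\zeta)=(T,A),
$$
where $A$ is the affinity. The heat capacity $c_p=T/u_{ss}$ and the derivative $A_\alpha=(\partial A/\partial\alpha)_T$ are positive.

The balance laws are
$$
\rho_t+m_z=0,\qquad \rho(v_t+vv_z)+p_z=0, \tag{1}
$$
$$
\rho\zeta_t+m\zeta_z+j_z=\sigma . \tag{2}
$$
With heat flux $q=-kT_z$ and diffusion flux $J=-MA_z$,
$$
j=\Big(\frac qT,\;J\Big),\qquad
\sigma=\Big(\frac{Ar+q_j-j\cdot w_z}{T},\;-r\Big).
$$
Here $k>0$ is constant, $M(\theta,\rho)>0$ is the mobility, $r(\theta,\rho)$ is the reaction rate, and $q_j=\kappa_j(T_j-T)$ is the heat supplied by a jacket at temperature $T_j$.

The functions $u,\Pi,M,r$ are assumed to be $C^3$ near the profile introduced below. Since $u_{ss}>0$, both $\zeta$ and $w$ are $C^2$ functions of $\theta$.

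### 2.2. Boundary conditions, stationary profile and feedback

The fluxes
$$
m=m_d,\qquad m\alpha+J,\qquad m\big(u+\Pi'(\rho)+\tfrac12v^2\big)+AJ+q
$$
have prescribed constant values at the inlet. The first condition determines $v$ in terms of $\rho$, the second determines $J$, and the third then determines $q$. At the outlet, $J$ and $q$ vanish and the pressure is fixed. The boundary conditions therefore read
$$
m=m_d,\quad j=j_{\rm in}(\theta,\rho)\quad\text{at }z=0,
\qquad
\rho=\rho_d,\quad j=0\quad\text{at }z=L, \tag{3}
$$
with $j_{\rm in}\in C^1$. A solution is called *classical* if $Y$ and $j$ are $C^1$ up to the boundary. For the linearized problem, the same is required of their first variations.

Let $Y_d(z)$ be a stationary classical solution with jacket temperature $T_{j,d}(z)$ and $0<v_d<\sqrt{p'(\rho_d)}$. By (1), its mass flux is constant and $(p'(\rho_d)-v_d^2)\rho_d'=0$. Hence $\rho_d$, $v_d$ and $c:=\sqrt{p'(\rho_d)}$ are constants.

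The loop is closed by
$$
T_j=T_{j,d}(z)-\Delta T_j\tanh\frac{\gamma(z)\,(T-T_d(z))}{\Delta T_j},
\qquad \gamma\ge0,\quad \Delta T_j>0 .
$$
The functions $T_{j,d}$ and $\gamma$ are bounded, as is implicit in the uniform expansions of Zhou (2026b). The assumptions of this section are in force throughout.

## 3. Relative Energies and Their Quadratic Parts

Write $\delta\chi=\chi-\chi_d$ and $\vartheta=\delta\theta$. A hat denotes the first variation at $Y_d$ in the direction $\delta Y$, and a superscript $(2)$ denotes the quadratic Taylor part. Two cases are treated together.

* **Case N.** $Y$ is a classical closed-loop solution with $\sup|\delta Y|\le\varepsilon$. No bound is imposed on its derivatives.
* **Case L.** $\delta Y$ is a classical solution of the linearized closed loop, of any amplitude. In every formula, $\delta\chi$ then means $\hat\chi$, the coefficients $\rho,m,v$ take their stationary values, and relative densities and fluxes are replaced by their quadratic parts.

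In Case N, $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly in $z$, $t$ and the solution. In Case L it is zero. Constants $C$ do not depend on the solution, and $\asymp$ means equivalence up to such constants.

Define
$$
\Pi_{\rm rel}=\Pi(\rho)-\Pi(\rho_d)-\Pi'(\rho_d)\delta\rho,
\qquad a=\tfrac12\rho\,\delta v^2+\Pi_{\rm rel},
$$
$$
\Psi(z,h)=u(\zeta_d+h)-u(\zeta_d)-w_d\cdot h,
\qquad \psi=\Psi(z,\delta\zeta).
$$
The mechanical and thermochemical relative energies are
$$
\mathcal A_m=\int_0^La\,dz,\qquad \mathcal A_{tc}=\int_0^L\rho\psi\,dz .
$$

In Case L, $\Psi=\frac12h\cdot H_dh$ with $H_d=\nabla^2u(\zeta_d)$. The Maxwell relation $(\partial s/\partial\alpha)_T=-(\partial A/\partial T)_\alpha$ cancels the mixed term in
$$
\psi^{(2)}=\tfrac12\hat w\cdot\hat\zeta
=\tfrac12\Big(\frac{c_{p,d}}{T_d}\,\delta T^2+A_{\alpha,d}\,\delta\alpha^2\Big).
$$
Thus, in Case L and in Case N with $\varepsilon$ small,
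$$
\mathcal A_{tc}\asymp\|\vartheta\|_{L^2}^2 . \tag{4}
$$

## 4. Relative-Energy Balances Along Both Dynamics

### 4.1. Mechanical balance

Let $n=\delta\rho\,\delta v$ and $Q=va+\delta p\,\delta v$. Set
$$
a_\pm=\tfrac12(a\pm cn),\qquad
E^\mu=\int_0^L\big(e^{-\mu z}a_++e^{\mu z}a_-\big)\,dz,
$$
$$
b=-Q(0,t),\qquad \mathcal B_m=Q(L,t)-Q(0,t).
$$
Then $E^0=\mathcal A_m$. Since $a^{(2)}=\frac12\rho_d\,\delta v^2+\frac{c^2}{2\rho_d}\delta\rho^2$,
$$
a_\pm^{(2)}=\frac{\rho_d}{4}\,\omega_\pm^2,
\qquad \omega_\pm:=\delta v\pm\frac{c}{\rho_d}\delta\rho . \tag{5}
$$
In Case L, $E^\mu$ is therefore the weighted energy $E_m^\mu$ of Zhou (2026b).

**Lemma 1 (Mechanical inequality).** *Fix*
$$
0\le\mu<\mu_*:=\frac1{2L}\ln\frac{c+v_d}{c-v_d}.
$$
*In Case L, and in Case N with $\varepsilon$ small depending on $\mu$, one has $\dot{\mathcal A}_m=-\mathcal B_m$,*
$$
E^\mu\asymp\|\delta\rho\|_{L^2}^2+\|\delta v\|_{L^2}^2,
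\qquad
b=\Big(\frac{v_d(c^2-v_d^2)}{2\rho_d}+o(1)\Big)\delta\rho(0)^2, \tag{6}
$$
*and*
$$
\boxed{\dot E^\mu\le-\mu\,\big(c-v_d+o(1)\big)E^\mu-b .} \tag{7}
$$

*Proof.* Both $a$ and $n$ are conserved densities:
$$
a_t+Q_z=0,\qquad n_t+P_z=0,
\qquad
P:=vn+\tfrac12\rho_d\,\delta v^2+\int_{\rho_d}^{\rho}(\tau-\rho_d)\Pi''(\tau)\,d\tau . \tag{8}
$$
For the first law, multiply the two equations (1) by $\Pi_{\rm rel}'+\frac12\delta v^2$ and $\delta v$, add, and use $\rho\Pi_{\rm rel}'-\Pi_{\rm rel}=\delta p$. For the second, multiply them by $\delta v$ and $\delta\rho/\rho$, add, and use $\delta m=v\,\delta\rho+\rho_d\,\delta v$.

The flux of $a_\pm$ is $Q_\pm=\frac12(Q\pm cP)$. From $Q^{(2)}=v_da^{(2)}+c^2n$ and $P^{(2)}=a^{(2)}+v_dn$ we get
$$
Q_\pm=(v_d\pm c)\frac{\rho_d}{4}\omega_\pm^2+o(1)\,(\delta\rho^2+\delta v^2). \tag{9}
$$
The linearization of (1) is $\partial_t\omega_\pm+(v_d\pm c)\partial_z\omega_\pm=0$, so (8) holds in Case L as well.

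Integrating (8) gives $\dot{\mathcal A}_m=-\mathcal B_m$. The equivalence in (6) follows from (5). The formula for $b$ follows by inserting the inlet relation $\rho\,\delta v=-v_d\,\delta\rho$ into $Q^{(2)}$. Finally,
$$
\dot E^\mu=-b-\big(e^{-\mu L}Q_++e^{\mu L}Q_-\big)\big|_{z=L}
-\mu\int_0^L\big(e^{-\mu z}Q_+-e^{\mu z}Q_-\big)\,dz .
$$
At the outlet $\omega_\pm=\delta v$. The outlet bracket is therefore nonnegative by (9), because $\mu<\mu_*$ means $(c+v_d)e^{-\mu L}>(c-v_d)e^{\mu L}$. By (5) and (9), the integral is at least $(c-v_d+o(1))E^\mu$. ∎

### 4.2. Thermochemical balance

**Proposition 2 (Thermochemical identity).** *In both cases,*
$$
\boxed{\dot{\mathcal A}_{tc}
=\big(m_d\psi+\delta w\cdot\delta j_{\rm in}\big)\big|_{z=0}
-(m\psi)\big|_{z=L}+\int_0^LR\,dz,} \tag{10}
$$
*where*
$$
R=\delta w_z\cdot\delta j+\delta w\cdot(\delta\sigma-\delta m\,\zeta_d')+m\,\Psi_z(z,\delta\zeta)
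$$
*and $\Psi_z$ is the partial derivative at fixed $h$.*

*Proof.* Subtracting the stationary equation from (2), or linearizing (2), gives
$$
\rho\,\delta\zeta_t+m\,\delta\zeta_z=\delta\sigma-\delta m\,\zeta_d'-\delta j_z .
$$
Take the scalar product with $\delta w=\nabla_h\Psi(z,\delta\zeta)$. The chain rule and $\rho_t+m_z=0$ yield
$$
(\rho\psi)_t+(m\psi+\delta w\cdot\delta j)_z=R .
$$
Integrate and apply (3). ∎

## 5. Coercivity and Stability Estimates

### 5.1. Thermochemical coercivity

Collect the mechanical data in
$$
y=(\delta\rho,\delta v,\delta\rho(0))\in L^2\times L^2\times\mathbb R .
$$
Let $\mathcal Q[\vartheta,y]$ be the right-hand side of (10) in Case L, regarded as a quadratic form in arbitrary $\vartheta\in H^1(0,L)$ and $y$. This form is bounded. Indeed, its coefficients are bounded, it contains no derivative of $\delta\rho$ or $\delta v$, and the endpoint values of $\vartheta$ are controlled by $\|\vartheta\|_{H^1}$.

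**Assumption 1 (Coercivity).** *There is $\nu>0$ such that*
$$
\mathfrak D_\gamma[\vartheta]:=-\mathcal Q[\vartheta,0]\ \ge\ \nu\|\vartheta\|_{H^1}^2 \tag{11}
$$
*for all smooth $\vartheta$ that satisfy the linearization of (3) with $\delta\rho=\delta v=0$.*

This is Assumption 1 of Zhou (2026b). To compare the notation, put $X_r=A/T$ and $X_d=-A_z/T$. When $\delta\rho=\delta v=0$, writing $R$ in components gives
$$
\begin{aligned}
R={}&\delta T\,\delta(q_j/T)
+\big[\delta T\,\delta(rX_r)-\delta A\,\delta r\big]
+\big[\delta T\,\delta(JX_d)+\delta A_z\,\delta J\big]\\
&+\big[\delta T\,\delta\big(q\,(1/T)_z\big)+\delta T_z\,\delta(q/T)\big]
+m_d(\delta w-H_d\,\delta\zeta)\cdot\zeta_d' .
\end{aligned}
$$
These are the terms called $\delta T\,\delta f_j$, $R_r$, $R_d$, $R_q$ and $R_{\rm ref}$ there. For $R_r$ and $R_d$, use the identity $\delta T\,\delta(FX)-\delta F\,\delta(TX)=(F_d\,\delta T-T_d\,\delta F)\,\delta X$. The bulk matrix of that paper represents minus the quadratic part of this sum, and its boundary forms are the quadratic parts of the two endpoint terms in (10). The proofs below do not use this decomposition.

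**Lemma 3 (Thermochemical inequality).** *Under Assumption 1, in Case L and in Case N with $\varepsilon$ small,*
$$
\boxed{\dot{\mathcal A}_{tc}\le-\frac\nu2\|\vartheta\|_{H^1}^2+C\|y\|^2 .} \tag{12}
$$

*Proof.* We first extend (11) to all of $H^1$, since solutions need not satisfy the boundary constraints in Assumption 1. The coefficient of $\vartheta_z$ in $-\hat j$ is triangular, with positive diagonal entries $k/T$ and $MA_\alpha$. The constraints thus prescribe the endpoint slopes of $\vartheta$ in terms of its endpoint values. Any smooth $\vartheta$ can be made to satisfy them by adding
$$
g_0\,z(1-z/L)^\ell+g_L\,(z-L)(z/L)^\ell,\qquad \ell\ge2,
$$
which keeps the endpoint values and shifts the slopes by $g_0,g_L\in\mathbb R^2$. This correction tends to zero in $H^1$ as $\ell\to\infty$, so (11) extends by density.

Boundedness of $\mathcal Q$ now gives
$$
\mathcal Q[\vartheta,y]\le\mathcal Q[\vartheta,0]+C\|\vartheta\|_{H^1}\|y\|+C\|y\|^2
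\le-\frac{3\nu}4\|\vartheta\|_{H^1}^2+C\|y\|^2 .
$$
It therefore suffices to show that
$$
\dot{\mathcal A}_{tc}=\mathcal Q[\vartheta,y]+o(1)\big(\|\vartheta\|_{H^1}^2+\|y\|^2\big). \tag{13}
$$

In Case L this is the definition of $\mathcal Q$. In Case N, put $\xi=(\delta Y,\vartheta_z)$ and substitute $\theta_z=\theta_d'+\vartheta_z$. Each of $\zeta,w,m,w_z,j,\sigma$ takes the form
$$
\chi=\chi_0+\chi_1\vartheta_z+\chi_2[\vartheta_z,\vartheta_z].
$$
The coefficients $\chi_i(z,Y)$ are $C^1$ in $Y$, uniformly in $z$, and $\chi_2=0$ unless $\chi=\sigma$. Hence
$$
\delta\chi=\hat\chi+o(1)|\xi|+\chi_2[\vartheta_z,\vartheta_z],\qquad |\hat\chi|\le C|\xi| .
$$
In $R$, the term containing $\chi_2$ is multiplied by $\delta w=o(1)$. Moreover, since $u\in C^3$,
$$
\Psi_z=(\delta w-H_d\,\delta\zeta)\cdot\zeta_d'
=\tfrac12\hat\zeta\cdot H_d'\hat\zeta+o(1)|\vartheta|^2 .
$$
So $R$ differs from its Case L expression by $o(1)|\xi|^2$. By Taylor's formula, the endpoint terms in (10) differ from theirs by $o(1)\big(|\vartheta(0)|^2+\delta\rho(0)^2+|\vartheta(L)|^2\big)$. This proves (13). ∎

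### 5.2. Conditional estimate for the nonlinear closed loop

**Theorem 4 (Nonlinear estimate; Theorem 10 of Zhou, 2026b).** *Under Assumption 1, there are positive constants $\varepsilon,c_{tc},C_m,C_b$ such that every classical closed-loop solution with $\sup|Y-Y_d|\le\varepsilon$ satisfies*
$$
\dot{\mathcal A}_{tc}\le-c_{tc}\|\vartheta\|_{H^1}^2+C_m\mathcal A_m+C_b\mathcal B_m . \tag{14}
$$
*For every $\Gamma_m>C_b$, the functional $W=\mathcal A_{tc}+\Gamma_m\mathcal A_m$ then obeys*
$$
\boxed{\dot W\le-c_{tc}\|\vartheta\|_{H^1}^2+C_m\mathcal A_m .}
$$

*Proof.* Lemma 1 with $\mu=0$ gives $\mathcal B_m=-\dot{\mathcal A}_m\ge b\ge0$ and $\|y\|^2\le C(\mathcal A_m+b)$. Thus (12) implies (14) with $c_{tc}=\nu/2$. Adding $\Gamma_m\dot{\mathcal A}_m=-\Gamma_m\mathcal B_m$ gives the bound for $W$. ∎

### 5.3. Exponential estimates

For the linearized system, write $\mathcal A_{tc}^{(2)}=\int_0^L\rho_d\psi^{(2)}dz$, and set
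$$
\lambda_m=\mu(c-v_d),\qquad \beta_0=\frac{\rho_dv_d(c-v_d)}{2(c+v_d)} .
$$

**Theorem 5 (Linearized estimate; Theorem 13 of Zhou, 2026b).** *Let Assumption 1 hold and let $0<\mu<\mu_*$. There are $\lambda_{tc}>0$ and $C_m^{\rm lin},C_b^{\rm lin}\ge0$ such that every classical solution of the linearized closed loop satisfies*
$$
\dot{\mathcal A}_{tc}^{(2)}\le-\lambda_{tc}\mathcal A_{tc}^{(2)}+C_m^{\rm lin}E^\mu+C_b^{\rm lin}\,\omega_-(0)^2 . \tag{15}
$$
*For any such constants and any*
$$
\kappa_m>\max\Big\{\frac{C_m^{\rm lin}}{\lambda_m},\ \frac{C_b^{\rm lin}}{\beta_0}\Big\},
$$
*the functional $V_{\rm lin}=\mathcal A_{tc}^{(2)}+\kappa_mE^\mu$ obeys*
$$
\boxed{\dot V_{\rm lin}\le-\lambda_VV_{\rm lin},\qquad V_{\rm lin}(t)\le e^{-\lambda_Vt}V_{\rm lin}(0),}
$$
*with $\lambda_V=\min\{\lambda_{tc},\ \lambda_m-C_m^{\rm lin}/\kappa_m\}>0$.*

*Proof.* At the inlet $\omega_-=-(c+v_d)\delta\rho/\rho_d$, so (6) gives $b=\beta_0\,\omega_-(0)^2$. Inequality (15) follows from (12), (4) and (6). Adding $\kappa_m$ times (7) yields
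$$
\dot V_{\rm lin}\le-\lambda_{tc}\mathcal A_{tc}^{(2)}
-(\kappa_m\lambda_m-C_m^{\rm lin})E^\mu
-(\kappa_m\beta_0-C_b^{\rm lin})\,\omega_-(0)^2
\le-\lambda_VV_{\rm lin}.
$$
Integration in time completes the proof. ∎

Because Lemmas 1 and 3 also hold in Case N, the same sum applies to the nonlinear system.

**Corollary 6 (Conditional nonlinear decay).** *Under Assumption 1, there are $\varepsilon,\lambda,C>0$ such that every classical closed-loop solution with $|Y-Y_d|\le\varepsilon$ on $[0,L]\times[0,t]$ satisfies*
$$
(\mathcal A_{tc}+\mathcal A_m)(t)\le Ce^{-\lambda t}(\mathcal A_{tc}+\mathcal A_m)(0).
$$
*If also $(\rho,m)=(\rho_d,m_d)$ initially, this equality persists on $[0,t]$ and $\mathcal A_{tc}(t)\le e^{-\lambda t}\mathcal A_{tc}(0)$.*

*Proof.* Fix $\mu\in(0,\mu_*)$. For small $\varepsilon$, the two lemmas and (4) give constants $\lambda_1,C_1>0$ with
$$
\dot{\mathcal A}_{tc}\le-\lambda_1\mathcal A_{tc}+C_1(E^\mu+b),
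\qquad
\dot E^\mu\le-\tfrac12\lambda_mE^\mu-b .
$$
For $\kappa>\max\{2C_1/\lambda_m,\,C_1\}$, the sum $V=\mathcal A_{tc}+\kappa E^\mu$ satisfies $\dot V\le-\lambda V$ with some $\lambda>0$. By (6), $V\asymp\mathcal A_{tc}+\mathcal A_m$, which proves the first claim. If $\mathcal A_m(0)=0$, then $\mathcal A_m$ remains zero, being nonnegative and nonincreasing. In that case $\delta\rho=\delta v=0$ and $V=\mathcal A_{tc}$. ∎

The second claim is Corollary 1 of Zhou (2026b), without its uniqueness hypothesis.

## 6. Conclusion

Under the thermochemical coercivity assumption, both stability theorems for the reactor follow from inequalities (7) and (12). The first comes from two conservation laws of the barotropic flow. The second comes from the chain rule and the boundedness of one quadratic form. Together they also give exponential decay of the full relative energy for classical solutions that remain uniformly close to the profile.

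As in Zhou (2026b), these are a priori estimates. Existence of solutions, invariance of the neighborhood, and verification of Assumption 1 for a given reactor are not addressed.
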